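# Midpoint Sampling of Univariate Lipschitz Functions: A Proof by Dissection

Claude

*Autonomous unpublished manuscript*

## Statement of scope and purpose

Finitely many exact values of a univariate function with a known Lipschitz constant confine its graph to a chain of parallelograms. The midpoint of the largest one is the best place for the next evaluation, when evaluations are judged by the area they are certain to remove. This paper proves that fact without computing any area.

## Abstract

Zabinsky, Smith and Kristinsdottir showed that, for a univariate function with a known Lipschitz constant and exact evaluations, bisecting the largest parallelogram of the bracket maximizes the worst case area removed by one evaluation. We derive this from a single observation: a sample removes more than half of a nondegenerate parallelogram exactly when it removes the center. The observation is proved by cancelling congruent cells in pairs. It gives the guarantee at the midpoint, the matching bound at every other point, and all the optimal points. The optimality concerns one iteration, and an example shows that it does not extend to the total number of iterations.

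**Key words:** Lipschitz bracket, midpoint sampling, worst case analysis, dissection.

## 1 Introduction

When a function is expensive to evaluate, each sample should reduce the uncertainty about it as much as possible. For a Lipschitz function on an interval, a natural measure of uncertainty is the area between the upper and lower bounds that the data imply. Bounds of this kind underlie the optimization methods of [5] and [6].

In [9], Zabinsky, Smith and Kristinsdottir prove that the midpoint of the interval with the largest such area maximizes the worst case reduction in one iteration (Theorem 2 and Corollary 1 there). They obtain two area formulas by trigonometry, minimize over the function value, and maximize over the sample location. A separate case is needed when the unconstrained minimizer leaves the bracket.

Several other authors have studied closely related problems. In [7] and [8], Sukharev constructs sequentially optimal algorithms for approximating and integrating Lipschitz functions. In [3], a one-step optimal stochastic algorithm is given for approximation. In [1], Baran, Demaine and Katz analyze the same bisection rule for integration. They work with the area formula, and the fact that bisection at least halves the area appears there. In [2], the analogous rule for monotone functions is studied.

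The shortest earlier route to the theorem that we know is algebraic, and uses the tools of [1] and [9]. It has three steps.

1. Show that a parallelogram with run $h$ and rise $d$ has area $(L^2h^2-d^2)/(2L)$, where $L$ is the Lipschitz constant.
2. Apply $d_1^2+d_2^2\ge (d_1+d_2)^2/2$ to the two new rises to get the guarantee at the midpoint.
3. Apply $t^2+(1-t)^2\ge 1/2$ to a value on the chord, a fraction $t$ of the way along, to bound the other points.

In this paper one dissection replaces all three steps. It needs neither the formula nor the two inequalities, and no function is minimized or maximized. It also decides, for every possible sample and value, whether more or less than half of the parallelogram is removed.

Two ingredients are borrowed. Answering along the chord is a standard worst case argument. Reflecting two cuts through the center is a folklore solution to the problem of sharing a pizza cut into four slices, where the person who gets the center gets more; see [4] for that problem and its generalizations. The contribution here is to recognize that the midpoint theorem is this problem for a parallelogram. The proofs below use no cited result.

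## 2 Methodology

Let $L>0$ be known, and let $f:[a,b]\to\mathbb R$ satisfy $|f(u)-f(u')|\le L|u-u'|$ for all $u,u'$. Suppose that $f$ has been evaluated exactly at $a=v_1<\dots<v_{n+1}=b$. The *bracket* is the set of points $(u,w)$ with $a\le u\le b$ and

$$|w-f(v_j)|\le L|u-v_j|\qquad\text{for all } j. \tag{1}$$

Over $[v_i,v_{i+1}]$, the conditions for $j=i$ and $j=i+1$ imply the others, by the triangle inequality. These two conditions describe a parallelogram $P_i$ whose sides have slopes $\pm L$ and whose left and right vertices are the two data points. We call the diagonal joining these vertices the *chord*. The center of $P_i$ lies on the chord, and its abscissa is the midpoint of the interval. If $P_i$ has positive area, the slope of the chord is strictly between $-L$ and $L$.

The procedure of [9] is as follows, for a tolerance $\delta>0$.

**Step 1** Evaluate $f$ at $a$, $b$ and $(a+b)/2$.

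**Step 2** Find a parallelogram of largest area.

**Step 3** Stop if its area is at most $\delta$. Otherwise evaluate $f$ at the midpoint of its interval and return to Step 2.

Our results hold for any data as above, whether or not this procedure produced them.

Consider a new sample at $x\in[v_i,v_{i+1}]$. The values $y$ that it can return are exactly those with $(x,y)\in P_i$. Necessity is (1), and sufficiency follows by interpolating the enlarged data piecewise linearly. The sample leaves the other parallelograms unchanged, since each depends only on its own endpoints. A point $(u,w)$ of $P_i$ is

$$\textit{removed}\ \text{ if }\ |w-y|>L|u-x|,\qquad \textit{kept}\ \text{ otherwise.} \tag{2}$$

As in [9], let $TRR(x,y)$ denote the area of the total removal region. The worst case removal at $x$ is

$$R(x)=\inf\{TRR(x,y):(x,y)\in P_i\}.$$

Maximizing $R$ is the same as minimizing the worst case area of the next bracket. It is also the same as minimizing the worst case integrated error $\int_a^b|f-\hat f|$ of the best next estimate $\hat f$, because that error is half the area of the bracket. To see this, write the upper and lower boundaries of the bracket as

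$$\overline F(u)=\min_j\big(f(v_j)+L|u-v_j|\big),\qquad \underline F(u)=\max_j\big(f(v_j)-L|u-v_j|\big).$$

Both are $L$-Lipschitz and fit the data, so either could be $f$. By the triangle inequality, every estimate has error at least $\frac12\int(\overline F-\underline F)$ for one of them. The estimate $(\overline F+\underline F)/2$ never has a larger error than this.

## 3 Midpoint sampling

Theorem 1 shows that the center of a parallelogram decides whether a sample removes more or less than half of it. Theorem 2 reads off the best point in one interval, and Corollary 1 compares the intervals.

**Theorem 1** *Let $P$ be a parallelogram of the bracket with area $A>0$ and center $c=(x_c,y_c)$, and let $z=(x,y)\in P$. Then $TRR(x,y)$ is greater than, equal to, or less than $A/2$ according as $|y-y_c|$ is greater than, equal to, or less than $L|x-x_c|$.*

**Proof.** By (2), the kept and removed regions are separated by the two lines through $z$ parallel to the sides of $P$. Crossing either line leads from one region to the other.

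Draw also the two parallel lines through $z'$, the reflection of $z$ in $c$. The four lines cut $P$ into a $3\times3$ array of cells, some possibly of zero area. By symmetry about $c$, the two outer rows have equal width, and so do the two outer columns. The middle cell $C$ has center $c$ and opposite corners $z$ and $z'$.

Order the rows and columns so that the lines through $z$ cut off the last row and the last column. The cells then fall into the two regions as in Figure 1.

```
+------+----------+------+
|  1+  |    4+    #  1-  |
+------z'---------#------+
|      |          #      |
|  2+  |    C+    #  2-  |
|      |          #      |
##################z#######
|  3-  |    4-    #  3+  |
+------+----------+------+
```

*Figure 1: The parallelogram, drawn with its sides horizontal and vertical. The lines through $z$ are marked #. One sign denotes the kept region and the other the removed region.*

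Cells with the same number are congruent and have opposite signs, so they cancel. Hence the region marked $+$ exceeds the other by exactly the area of $C$.

If $|y-y_c|=L|x-x_c|$, then $z$ and $z'$ lie on a line parallel to a side. In that case $C$ has zero area and the two regions have equal area. Otherwise $c$ is an interior point of $C$, so the larger region is the one containing $c$. By (2), this is the removed region exactly when $|y-y_c|>L|x-x_c|$. ■

**Theorem 2** *Let $P_i$ have area $A_i$, and let $m$ be the midpoint of $[v_i,v_{i+1}]$. Then $R(m)=A_i/2$. If $A_i>0$, then $R(x)<A_i/2$ at every other point $x$ of the interval. If $A_i=0$, then $R$ vanishes on the interval.*

**Proof.** If $A_i=0$ there is no area to remove. Otherwise apply Theorem 1, noting that $x_c=m$.

At $x=m$ we have $L|x-x_c|=0$. So every value $y$ removes at least $A_i/2$, and $y=y_c$ removes exactly that much.

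At $x\ne m$, take the value $y$ on the chord. The chord passes through $c$ with slope strictly between $-L$ and $L$, so $|y-y_c|<L|x-x_c|$. This value removes less than $A_i/2$. ■

**Corollary 1** *Let $A^*$ be the largest of the areas $A_1,\dots,A_n$. The maximum of $R$ over $[a,b]$ is $A^*/2$, and it is attained at the midpoint of any interval whose parallelogram has area $A^*$. If $A^*>0$, it is attained nowhere else.*

**Proof.** By Theorem 2, the maximum over the $i$th interval is $A_i/2$. It is attained at the midpoint, and only there if $A_i>0$. ■

This completes the proof of the main theorem of [9]. We close the section with two remarks, neither of which is used above.

**The area formulas.** The two formulas of [9] can be recovered from the same picture. A parallelogram with side vectors $s(1,L)$ and $t(1,-L)$ has diagonal $(h,d)=(s+t,\,L(s-t))$ and area

$$2L|st|=\frac{|L^2h^2-d^2|}{2L}.$$

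Applied to $P_i$, this is Theorem 3 of [9], and it supplies the areas for Step 2. Applied to $C$, whose diagonal is $2(z-c)$, it gives

$$TRR(x,y)=\frac A2+\frac{(y-y_c)^2-L^2(x-x_c)^2}{L}.$$

This is Theorem 1 of [9], written about the center.

**Several iterations.** The abstract of [9] also speaks of reaching the tightest bounds in the fewest iterations. The theorems there concern one iteration, and the stronger reading is false.

Take $L=1$, $[a,b]=[0,1]$ and $f(0)=f(1)=0$. Samples at $1/3$ and $2/3$ leave three parallelograms, each of area at most $1/18$, whatever values are returned. Their total area is at most $1/6$. For $f\equiv0$, two midpoint samples leave areas $1/8$, $1/32$ and $1/32$, with total $3/16>1/6$. To bring the largest area down to $1/18$, or the total down to $1/6$, the midpoint rule therefore needs a third sample where two suffice. Optimal planning of several evaluations is the subject of [7] and [8].

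## 4 Conclusions

For exact evaluations of a univariate function with a known Lipschitz constant, the one-step optimality of the midpoint rule comes from the center of the parallelogram. A sample at the midpoint either hits the center or rules it out, so it removes at least half of the area. A sample anywhere else may return a point of the chord, and then the center survives along with more than half of any nondegenerate parallelogram. The most that one evaluation can be guaranteed to remove is therefore half of the largest parallelogram, and bisecting that parallelogram achieves it.

## References

[1] I. Baran, E.D. Demaine, D.A. Katz. Optimally adaptive integration of univariate Lipschitz functions. Algorithmica 2008; 50(2): 255-278.

[2] P. Gaillard, S. Gerchinovitz, É. de Montbrun. Adaptive approximation of monotone functions. arXiv:2309.07530, 2023.

[3] M.A. Kokorev. Construction of a single-step optimal stochastic algorithm for approximating a Lipschitz function. USSR Computational Mathematics and Mathematical Physics 1990; 30(3): 8-15.

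[4] R. Mabry, P. Deiermann. Of cheese and crust: a proof of the pizza conjecture and other tasty results. American Mathematical Monthly 2009; 116: 423-438.

[5] S.A. Piyavskii. An algorithm for finding the absolute extremum of a function. USSR Computational Mathematics and Mathematical Physics 1972; 12: 57-67.

[6] B.O. Shubert. A sequential method seeking the global maximum of a function. SIAM Journal on Numerical Analysis 1972; 9: 379-388.

[7] A.G. Sukharev. Optimal passive and sequentially optimal algorithms for constructing best approximations for functions satisfying a Lipschitz condition (in Russian). Doklady Akademii Nauk SSSR 1976; 231(4): 814-817.

[8] A.G. Sukharev. A sequentially optimal algorithm for numerical integration. Journal of Optimization Theory and Applications 1979; 28: 363-373.

[9] Z.B. Zabinsky, R.L. Smith, B.P. Kristinsdottir. Estimating univariate black box functions with upper and lower bounds. Manuscript, public.websites.umich.edu/~rlsmith/Lipschitz3-20-01.pdf.
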